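# Sharp Total Variation Bounds from Berry–Esséen Bounds for Ratios of Wiener–Itô Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimators of the Vasicek model are ratios of sums of Wiener–Itô integrals of order at most three, and their convergence rates have been studied in the Kolmogorov distance. We determine how much is lost on passing from that distance to total variation. If two such ratios, of any bounded order, are at Kolmogorov distance $\Delta$, then their total variation distance is at most $C\Delta\exp(C\sqrt{\log(1/\Delta)})$. Nothing is assumed about the kernels or the denominators. The exponential factor is optimal, up to the constant, as soon as triple integrals are allowed.

## 1. Introduction

The Vasicek model [23] describes a quantity, such as an interest rate, that is pulled back towards a mean level.

**Definition 1.** The Vasicek model with Gaussian noise is
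$$dV_t=k(\mu-V_t)\,dt+dG_t,\qquad V_0=0.$$
The covariance $R$ of $G$ satisfies the hypothesis of Chen and Zhou [5]: $R(0,\cdot)=0$ and, for some $\beta\in(1/2,1)$,
$$\bigl|\partial_t\partial_sR(t,s)-C_\beta|t-s|^{2\beta-2}\bigr|\le C_\beta'(ts)^{\beta-1}.$$

The sample mean is $\hat\mu=T^{-1}\int V\,dt$, and the least squares estimators are
$$\hat k_{LS}=\frac{V_T\int V\,dt-T\int V\,dV}{T\int V^2dt-(\int V\,dt)^2},\qquad
\hat\mu_{LS}=\frac{V_T\int V^2dt-\int V\,dV\int V\,dt}{V_T\int V\,dt-T\int V\,dV}.$$
All integrals are over $[0,T]$, and $\int V\,dV$ is a Skorohod integral.

**Definition 2.** Let $\mathcal P_d$ be the sum of the Wiener chaoses of orders $0,\dots,d$. Let $\mathcal R_d$ be the class of ratios $F/H$ with $F,H\in\mathcal P_d$ and $H\not\equiv0$.

Thus $\hat\mu\in\mathcal R_1$, $\hat k_{LS}\in\mathcal R_2$ and $\hat\mu_{LS}\in\mathcal R_3$. Kim and Park [13] give Berry–Esséen bounds for ratios of double integrals. Chen and Cheng [4] extend them to triple integrals and, under further conditions on $G$, state the rates $T^{-\beta/2}$, $T^{-(3/4-\beta)}$ and $T^{-(1-\beta)/2}$ for the three estimators. Further bounds for ratios are due to Es-Sebaiy and Alazemi [10] and Es-Sebaiy [9].

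These bounds for ratios all concern the Kolmogorov distance $d_K$. The reason is that, for $H>0$, the event $\{F/H\le z\}$ is the polynomial inequality $F-zH\le0$. We ask: *how much larger can the error be on an arbitrary Borel set than on half-lines?*

The closest earlier results concern $H=1$. Nourdin and Poly [20] bound the total variation distance $d_{TV}$ by the power $1/(2d+1)$ of the Fortet–Mourier distance. The exponent was improved in [2], and then to $1/(d+1)$ by Kosov [15]; see [16] for mappings. Bally, Caramellino and Poly [1] reach exponents close to one under conditions on the Malliavin matrix. Herry, Malicet and Poly [11] establish such non-degeneracy in a fixed chaos near the normal law, and observe that it fails for sums of chaoses.

Our main theorems give the order of the loss for general ratios.

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that any $r,r'\in\mathcal R_d$ with $\Delta=d_K(r,r')>0$ satisfy*
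$$d_{TV}(r,r')\le C\Delta\exp\bigl(C\sqrt{\log(1/\Delta)}\bigr).\tag{1}$$

**Theorem 2.** *There are $c>0$ and sequences $r_m,r_m'\in\mathcal P_3$ such that $0<\Delta_m=d_K(r_m,r_m')\to0$ and*
$$d_{TV}(r_m,r_m')\ge\Delta_m\exp\bigl(c\sqrt{\log(1/\Delta_m)}\bigr).\tag{2}$$
*The same holds with $r_m'$ standard normal and suitable $r_m\in\mathcal R_{13}$ with positive denominators.*

**Remark.** By (1), any Berry–Esséen bound $O(T^{-\alpha})$ for an affine normalization of $\hat\mu$, $\hat k_{LS}$ or $\hat\mu_{LS}$ gives the total variation bound $T^{-\alpha}e^{O(\sqrt{\log T})}$. The limit need not be normal, since the Rosenblatt and Cauchy laws also come from $\mathcal R_2$. We do not claim that the loss occurs for these particular estimators. We do not determine the optimal loss for $d=2$, or for a normal target when $d<13$.

The square root arises because $q$ Gaussian variables can produce $e^{cq}$ singular points of the density, each of weight $e^{-Cq^2}$. For (1) we show that singularities of weight at least $e^{-q^2}$ are nearly critical values on a random complex slice of dimension $O(q)$.

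Several ideas in the proof are borrowed. The count of nearly critical values is Yomdin's quantitative Sard argument [24]. Sampling a rare event on a random subspace by hypercontractivity appears in Klartag and Regev [14]. The determinant in Lemma 13 is modelled on transfinite diameter arguments such as [8].

## 2. Preliminary

Constants $C,c>0$ depend only on $d$ and may change from line to line. On $\mathbb C^{j+1}$, with basis $e_0,\dots,e_j$, we write $u\cdot v$ for the bilinear product and $|u|$ for the Hermitian norm. Let $Q^j=\{\zeta:\zeta\cdot\zeta=1\}$. Its real points form the sphere $S^j$, with uniform probability $\sigma$. If $v$ is tangent to $Q^j$ at $\zeta$, then
$$u\cdot v=(\zeta\wedge u)\cdot(\zeta\wedge v).\tag{3}$$

We use the following known results.

**Proposition 3** ([3]; [19, Section 2.8]). *If $0\ne F\in\mathcal P_d$, then $\mathbb P(|F|\le s\|F\|_2)\le Cs^{1/d}$. If $X,X'$ are standard Gaussian vectors with correlation $\rho$, then*
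$$\|\mathbb P(X\in A\mid X')\|_2\le\mathbb P(X\in A)^{1/(1+\rho^2)}.$$

**Proposition 4** (Lelong, Wirtinger; see [6]). *Let $\Lambda$ be a complex affine algebraic set of pure dimension $j$ and degree $D$. For $y\in\Lambda$ and Borel $E\subset\Lambda$,*
$$\operatorname{vol}(\Lambda\cap B(y,s))\ge\frac{\pi^js^{2j}}{j!},\qquad \operatorname{vol}E\le D\sum_I\operatorname{Leb}(\pi_IE),$$
*where $\pi_I$ runs over the projections onto $j$ coordinates.*

**Proposition 5** (see [12, Section 7.4]). *Let $\mathcal D$ be a closed complex submanifold of a ball $B(0,R)$, $R\ge20$. There is $K=K(\mathcal D)$ with the following property. For every bounded holomorphic $\phi$ on $\mathcal D$ and every $M$, some polynomial of degree at most $M$ is within $K(10/R)^M\sup|\phi|$ of $\phi$ on $\mathcal D\cap\bar B(0,5)$.*

Indeed, Cartan's extension theorem and the open mapping theorem give an extension bounded by $K\sup|\phi|$ on $B(0,R/2)$. One then truncates its Taylor series.

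**Proposition 6** ([17], [7]). *The zero set in $\mathbb R^j$ of a polynomial of degree $b$ has at most $(Cb)^j$ connected components. If it lies in a ball of radius $s$, each component has geodesic diameter at most $s(Cb)^j$.*

**Proposition 7** ([18], [22]; for the constant, [21, §16]). *Let $Y_s\subset\mathbb{CP}^q$ be a holomorphic family of smooth hypersurfaces over a disc of radius $\rho$. Let $\gamma\ne0$ be a flat section of the primitive cohomology $H^{q-1}_{\rm prim}(Y_s)$, which has rank $b$. Let $\|\gamma\|_s$ be its Hodge norm, that is, the $L^2$ norm of its harmonic representative. At the centre of the disc,*
$$|\nabla_s\log\|\gamma\|_s|\le Cb^{3/2}/\rho.$$

This is the basic estimate for the Higgs field, whose norm bounds the logarithmic derivative of the norm of a flat section.

## 3. Total variation upper bounds of ratios

For an integer $n\ge2$, define the Cauchy wavelet transform
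$$W_r(z,\eta)=\mathbb E\Bigl(1-i\,\frac{r-z}{\eta}\Bigr)^{-n},\qquad z\in\mathbb R,\ \eta>0.$$
The next proposition, proved in Section 4, says that $W_r$ is very small outside a small exceptional set.

**Proposition 8.** *For each odd $q\ge C$ there is an integer $n\in[q,e^{Cq}]$, depending only on $d$ and $q$, with the following property. If $r=F/H\in\mathcal R_d$, $\|H\|_2=1$, $\|F\|_2\le q$ and $\eta\ge e^{-q^2}$, then*
$$\operatorname{Leb}\bigl\{|z|\le e^{q^2}:\ |W_r(z,\eta)|>5e^{-q^2}\bigr\}\le e^{Cq}\eta.$$

*Proof of formula (1).* We first normalize the two ratios. For non-constant $r=F/H$ with $\|H\|_2=1$, put $z_r=\mathbb E[FH]$ and $a_r=\|F-z_rH\|_2$. Then $\|F-zH\|_2\ge a_r$ for all $z$. Proposition 3 and Chebyshev's inequality give, with $\alpha=1/(2d)$,
$$\sup_z\mathbb P(|r-z|\le sa_r)+\mathbb P(|r-z_r|\ge a_r/s)\le Cs^{\alpha}.\tag{4}$$

We may assume $\Delta\le1/10$. Neither ratio is then constant, because non-constant ratios have no atoms. By (4), an interval of length $Ca_r$ centred at $z_r$ has probability at least $0.9$ for $r$, hence at least $0.7$ for $r'$. The same holds with the roles exchanged. So $a_r\asymp a_{r'}$, and the two intervals meet. After a common affine map, $a_r,a_{r'}\asymp1$ and both numerators have norm at most $C$.

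Let $\nu$ be the difference of the two laws, and $\hat\nu(x)=\int e^{ixt}\nu(dt)$. Choose a real $\chi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi(2^jx)=1$ for $x>0$. Let $p_j$ have Fourier transform $\chi(2^jx)\hat\nu(x)$. Then $\nu=2\operatorname{Re}\sum_jp_j$ as distributions, so $d_{TV}(r,r')\le\sum_j\|p_j\|_1$.

Fix $j$ and put $L=\log(1/\Delta)+|j|$. Let $q$ be the least odd integer above $C_0\sqrt L$, with $C_0$ large. Take $n$ from Proposition 8, and set $W=W_r-W_{r'}$.

If $g_n$ is the Gamma$(n)$ density, then $W(\cdot,\eta)/(2\pi\eta)$ has Fourier transform $g_n(\eta x)\hat\nu(x)$. The function
$$M_n(x)=(n-1)\int_{n/4}^{4n}g_n(ux)\frac{du}u=\int_{nx/4}^{4nx}g_{n-1}(u)\,du$$
tends to $1$ in $C^1[1/2,2]$. Hence $\chi/M_n$ is the Fourier transform of a function of $L^1$ norm at most $C$, and
$$\|p_j\|_1\le Cn\sup_{2^{j-2}n\le\eta\le2^{j+2}n}\eta^{-1}\|W(\cdot,\eta)\|_1.\tag{5}$$
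These values of $\eta$ lie in $[e^{-q^2/4},e^{q^2/4}]$.

The kernel $(1-iu)^{-n}$ has variation at most $\pi n$ and modulus at most $(1+u^2)^{-1}$. Integration by parts and (4) therefore give $|W|\le Cn\min(\Delta,2^{\alpha j})$.

Put $t=e^{q^2/2}$. We integrate $|W|$ separately over the two exceptional sets, the rest of $[-t,t]$, and $|z|>t$:
$$\eta^{-1}\|W(\cdot,\eta)\|_1\le e^{Cq}\min(\Delta,2^{\alpha j})+20te^{-q^2}/\eta+C(t^{-\alpha}+\eta/t).$$
The terms after the first are at most $e^{-cq^2}$. For large $C_0$ they contribute at most $e^{-L}$ to (5).

For $j>0$, comparing each law with the point mass at $0$ also gives
$$\|p_j\|_1\le C\,\mathbb E\min(1,2^{-j}|r|)+C\,\mathbb E\min(1,2^{-j}|r'|)\le C2^{-\alpha j}.$$
Consequently, for all $j$,
$$\|p_j\|_1\le\exp\bigl(C\sqrt{\log(1/\Delta)+|j|}\bigr)\min(\Delta,2^{-\alpha|j|}).$$
Summing over $j$ proves (1). ∎

## 4. Upper bounds of the exceptional set

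Throughout this section $q$ is odd and large, and
$$\delta=e^{-q^2},\quad \epsilon=e^{-2q},\quad h=e^{-q^3},\quad R=e^{5q},\quad n=\lceil e^{C_1q}\rceil,$$
where $C_1$ is fixed in Lemma 11. We take $|z|\le e^{q^2}$ and $\eta\ge e^{-q^2}$.

We first regularize the ratio. Approximate $F,H$ in $L^2$ by polynomials $F_1,H_1$ in finitely many Gaussian variables, and replace $F_1/H_1$ by $F_1H_1/(H_1^2+h)$. The second change is at most $h|F_1|/|H_1|^3$, which is below $h^{1/2}$ outside probability $Ch^c$. The wavelet kernel is $n/\eta$-Lipschitz, so the total change in $W_r$ can be made at most $\delta$.

From now on, then, $F,H$ are real polynomials on $\mathbb R^m$ of degree at most $2d$, their $L^2$ norms are at most $Cq$, and $H\ge h$. For $p\in\mathbb C^m$ and $\lambda\in\mathbb C$, put
$$f=\frac{F/H-z}{\eta},\qquad \theta=\theta(p,\lambda)=\nabla f(p)-\lambda\frac{\nabla H(p)}{H(p)}.$$

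Let $X$ be an $m\times(q+1)$ standard Gaussian matrix. Let $A_0$ be the event that some $\zeta\in Q^q$ and $\lambda\in\mathbb C$ satisfy, at $p=X\zeta$,
$$|\zeta-e_0|\le\epsilon,\quad|\lambda|\le1,\quad|f|\le1,\quad h/2\le|H|\le1/h,\quad|\zeta\wedge X^\top\theta|\le2.\tag{6}$$
Let $A$ be the event that some solution of (6) also has $|\theta|\le1/\epsilon$. These conditions are semialgebraic, so solutions can be chosen measurably.

We begin with two lemmas about integrals over $\Gamma_0=\mathbb{RP}^q$. Homogeneous polynomials on $\mathbb C^{q+1}$ are evaluated at unit vectors and normed by their supremum there. Write
$$\Omega=\sum_j(-1)^jy_j\,dy_0\cdots\widehat{dy_j}\cdots dy_q.$$

Let $Y\subset\mathbb{CP}^q$ be a smooth hypersurface. Since $H^q(\mathbb{CP}^q)=0$, the long exact sequence and Poincaré duality give
$$H^{q-1}_{\rm prim}(Y)\cong H_c^q(\mathbb{CP}^q\setminus Y)\cong H_q(\mathbb{CP}^q\setminus Y).\tag{7}$$
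The first map sends $[\phi]$ to $[d\tilde\phi]$, where $\tilde\phi$ is any extension of $\phi$ that is closed near $Y$.

**Lemma 9.** *Let $Y=\{B=0\}$ be smooth, where $B$ is homogeneous of degree $4d+2$ and $\|B\|\le3$. Let $\gamma$ correspond to a cycle $\Gamma$ under (7), and let $0<\kappa,\tau\le1$.*

*(a) If $\Gamma=\Gamma_0$ and $|B|\ge\kappa$ on $\Gamma_0$, then $\|\gamma\|\le(C/\kappa)^{Cq^2}$.*

*(b) If $|\nabla B|\ge\tau$ on $Y$, and $P$ is homogeneous of degree $(4d+1)q-1$ with $\|P\|\le1$, then*
$$\Bigl|\int_\Gamma P\Omega/B^q\Bigr|\le(C/\tau)^{Cq}\|\gamma\|.$$

*Proof.* By Cauchy's estimates, the first two derivatives of $B$ have operator norm at most $C$ near the unit sphere. Also $\operatorname{vol}Y\le C$.

(a) The distance from $\Gamma_0$ to $Y$ is at least $c\kappa$. Let $\mathsf J$ be an orthogonal complex structure on $\mathbb R^{q+1}$. The chain
$$\{[u+it\mathsf Ju]:[u]\in\Gamma_0,\ 0\le t\le1\}$$
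has mass at most $C^q$. Its boundary is $\pm\Gamma_0$, because its face $t=1$ has dimension $q-1$.

Average this chain over unitary matrices within $c'\kappa$ of the identity, using a smooth Haar density bounded by $(C/\kappa)^{Cq^2}$. The unitary group acts transitively, so the result is a smooth $(q-1)$-form $\tilde\phi$ with $|\tilde\phi|\le(C/\kappa)^{Cq^2}$. The form $d\tilde\phi$ vanishes near $Y$ and is dual to $\pm\Gamma_0$ in the complement. Hence $\pm\gamma$ is the primitive part of $[\tilde\phi|_Y]$. Harmonic and primitive projections do not increase the $L^2$ norm, which proves (a).

(b) The hypersurface $Y$ has a tubular neighbourhood of radius $c\tau$. In it, the nearest-point projection $\pi$ is $2$-Lipschitz, the normal exponential map distorts volume by at most $C^q$, and $|B|\ge c\tau\operatorname{dist}(\cdot,Y)$.

Let $\chi$ be a cutoff supported in this tube, equal to $1$ on its inner half, with $|d\chi|\le C/\tau$. If $\phi$ is the harmonic representative of $\gamma$, the integral equals
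$$\pm\int d\chi\wedge\pi^*\phi\wedge P\Omega/B^q.$$
Its modulus is at most $C^q\tau^{-2q-1}\|\phi\|_{L^1(Y)}$. ∎

The next lemma allows a contour to be deformed without any bound on the volume of the new contour.

**Lemma 10.** *Let $U,V$ be homogeneous of degree $4d+2$ and norm at most $1$. Let $P$ be as in Lemma 9, and $0<\rho,\kappa\le1/10$. Suppose that $\Gamma_0$ is smoothly homotopic, within $\{|V|\ge\kappa,\ |U|\le|V|\}$, to a cycle $\Gamma_1$ on which $|U|\le(1-4\rho)|V|$. Then, for every $n$,*
$$\Bigl|\int_{\Gamma_0}\Bigl(\frac UV\Bigr)^n\frac{P\Omega}{V^q}\Bigr|\le K(1+\rho)^{-n},\qquad K=\exp\bigl(e^{Cq}(\rho^{-1}+\log\kappa^{-1})\bigr).$$

*Proof.* The constant in $K$ may increase during the proof. Put $I(B)=\int_{\Gamma_1}P\Omega/B^q$. By Stokes' theorem, the $n$-th Taylor coefficient of $x\mapsto I(V-xU)$ is $\binom{n+q-1}n$ times our integral. It therefore suffices to prove $|I(V-xU)|\le K$ for each fixed $|x|\le1+\rho$.

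The discriminant $\operatorname{Disc}$ is a homogeneous polynomial of degree $D=(q+1)(4d+1)^q$ that vanishes exactly on the singular forms. Normalize its maximum modulus on the unit ball to $1$, attained at $B^*$. The polynomial $t\mapsto\operatorname{Disc}(V+tB^*)$ has leading coefficient of modulus $1$. So there is $E$ with
$$\|E\|=\kappa\rho/10,\qquad|\operatorname{Disc}(V+E)|\ge(\kappa\rho/10)^D.$$
Set
$$B_s=V-sxU+(1-s)E,\qquad Y_s=\{B_s=0\}.$$
For $|s|\le1+\rho$, the polynomial $B_s$ has no zero on $\Gamma_1$. For $|s|=1/4$, we have $|B_s|\ge\kappa/2$ along the whole homotopy.

The polynomial $s\mapsto\operatorname{Disc}B_s$ has at most $D$ roots. Choose a circle about $0$ with radius in $[1,1+\rho]$, and a radial segment joining it to a point $s_0$ with $|s_0|=1/4$, both at distance at least $c\rho/D$ from the roots. Factoring the polynomial gives $|\operatorname{Disc}B_s|\ge1/K$ on this path.

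If $y$ is a unit vector in $Y_s$, then
$$u\mapsto B_s(u)-(\nabla B_s(y)\cdot u)(\bar y\cdot u)^{4d+1}$$
is singular at $y$. As $\operatorname{Disc}$ is $5^D$-Lipschitz on the ball of radius $4$, it follows that $|\nabla B_s|\ge1/K$ on $Y_s$ along the path.

Under (7), the fixed cycle $\Gamma_1$ defines a flat section $\gamma$. At $s_0$ this cycle is homologous to $\Gamma_0$, so Lemma 9(a) gives $\|\gamma\|_{s_0}\le K$. The primitive cohomology has rank at most $(4d+2)^{q+1}$. Proposition 7 thus gives $\|\gamma\|_s\le K$ along the path.

By Lemma 9(b), $|I(B_s)|\le K$ on the circle. The maximum principle gives the same bound at $s=1$. ∎

**Lemma 11.** *If $C_1$ is large enough, then $|W_r(z,\eta)|\le\mathbb P(A_0)+2\delta$.*

*Proof.* Regard $H$ and $f$ as functions of $\zeta$ through $p=X\zeta$. Put $b=(1+\zeta_0)/2$ and $\Psi=b/(1-if)$. Since $X\zeta$ is standard Gaussian for each $\zeta\in S^q$,
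$$W_r=\mathbb E\Bigl[c_n^{-1}\int_{S^q}\Psi^nd\sigma\Bigr],\qquad c_n=\int_{S^q}b^nd\sigma\ge(Cn)^{-q}.\tag{8}$$
The variable in brackets has modulus at most $1$.

Outside probability $\delta$, the polynomials $H$ and $fH$ have $L^2(\sigma)$ norm at most $e^{3q^2}$. Replace them by their expansions in spherical harmonics, which agree with them on $Q^q$. The homogeneous components then have norm at most $q^Ce^{3q^2}$. Assume this bound, and assume that $A_0$ fails. We show that the variable in brackets has modulus at most $\delta$.

On the open set
$$\mathcal N=\{\zeta\in Q^q:|\zeta-e_0|<\epsilon,\ |f|<1,\ |H|>h/2\}$$
use the Hermitian metric $|d\zeta|^2+|dH/H|^2$. Suppose that $df$ had norm at most $1$ at some point. Then $df=u\cdot d\zeta+\lambda\,dH/H$ on the tangent space, with $|u|,|\lambda|\le1$. This gives $X^\top\theta-u\in\mathbb C\zeta$, and hence (6), a contradiction. So $\mathcal N$ carries a smooth vector field $v$ of norm at most $1$ with $df(v)=i$.

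Choose a smooth $\chi:S^q\to[0,1]$ with compact support in $\{|\zeta-e_0|<\epsilon/2,\ |f|<1/2\}$, equal to $1$ on $\{|\zeta-e_0|\le\epsilon/4,\ |f|\le1/4\}$. Move each point along $v$ for time $\epsilon\chi/2$.

After time $t$, the value of $f$ has changed by $it$, while $\zeta$ and $\log|H|$ have changed by at most $t$. The moving points therefore stay in $\mathcal N$. Moreover, $|1-if|^2$ has grown by a factor at least $1+1.6t$, and $|b|^2$ by a factor at most $1+1.03t$. So $|\Psi|$ has been multiplied by at most $1-t/4$.

Where $\chi<1$, we had $|\Psi|\le1-\epsilon^2/64$ from the start. Thus $|\Psi|\le1$ throughout the homotopy, and $|\Psi|\le1-\epsilon^2/64$ at its end.

Now use the stereographic coordinates $\zeta=2y_0y/(y\cdot y)-e_0$, which are biholomorphic near $e_0$. In them,
$$b=\frac{y_0^2}{y\cdot y},\qquad d\sigma=c'_q\frac{y_0^{q-1}\Omega}{(y\cdot y)^q},\qquad c_q'\le q^{Cq}.$$
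Put $H_1=h(y\cdot y)^{2d}H$ and $H_2=(1-if)H_1$. These are homogeneous polynomials of degree $4d$ and norm at most $1$. Apply Lemma 10 with
$$U=y_0^2H_1,\quad V=(y\cdot y)H_2,\quad P=y_0^{q-1}H_2^q,\quad\kappa=h^3,\quad\rho=\epsilon^2/256.$$
The variable in brackets in (8) has modulus at most $(Cn)^q\exp(e^{Cq})(1+\rho)^{-n}$. This is below $\delta$ when $C_1$ is large. ∎

We next show that a small derivative along the slice almost always comes from a moderate full gradient.

**Lemma 12.** $\mathbb P(A_0\setminus A)\le\delta$.

*Proof.* Append an independent Gaussian column $v$ to $X$, and call the result $X_+$. Let $\Lambda$ be the Zariski closure of the image of
$$Q^{q+1}\times\mathbb C^2\ni(\zeta,\lambda,t)\mapsto\bigl(\zeta,\ t\,\zeta\wedge X_+^\top\theta(X_+\zeta,\lambda)\bigr).$$
It is irreducible, of dimension $j\le q+3$. By Bézout's theorem its degree is at most $e^{Cq}$.

On $A_0\setminus A$, choose a solution of (6). It has $|\theta|>1/\epsilon$, so $|v\cdot\theta|\ge1/(2\epsilon)$ with conditional probability at least $0.4$. In that case, taking $t=1/(v\cdot\theta)$ shows that $(e_0,e_0\wedge e_{q+1})$ is within $6\epsilon$ of $\Lambda$. By rotation invariance,
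$$0.4\,\mathbb P(A_0\setminus A)\le\mathbb P\bigl(\operatorname{dist}((x,x\wedge x'),\Lambda)\le6\epsilon\bigr),$$
where $(x,x')$ is an independent uniform orthonormal pair in $\mathbb R^{q+2}$.

Fix $\Lambda$. Among the points $(x,x\wedge x')$ within $6\epsilon$ of $\Lambda$, take a maximal $14\epsilon$-separated set, of size $N$. It yields $N$ disjoint balls of radius $\epsilon$ centred on $\Lambda$. In these balls, every coordinate has real part at most $2$ and imaginary part at most $7\epsilon$ in modulus. Proposition 4 gives $N\epsilon^{2j}\le q^{Cq}\epsilon^j$.

Orthonormal pairs form a manifold of dimension $2q+1$, and each ball of radius $14\epsilon$ has probability at most $q^{Cq}\epsilon^{2q+1}$. Therefore
$$\mathbb P(A_0\setminus A)\le q^{Cq}\epsilon^{q-2}\le\delta.\qquad∎$$

The event $A$ may still be very rare. We now turn it into an event of constant probability on a larger slice. Given matrices $X^0,\dots,X^j$ and $(\xi,\zeta,\lambda)\in Q^j\times Q^q\times\mathbb C$, put $p=\sum_i\xi_iX^i\zeta$. Where $H(p)\neq0$, define
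$$\Theta=\Bigl(\xi,\ \zeta,\ \lambda,\ f,\ \frac hH,\ hH,\ \epsilon^2\,\xi\wedge(\partial_\xi p)^\top\theta,\ \epsilon^2\,\zeta\wedge(\partial_\zeta p)^\top\theta\Bigr).$$
The function $H^2$ and all components of $H^2\Theta$ are polynomials in $(\xi,\zeta,\lambda)$ of degree at most some $d_1=d_1(d)$.

Put $l=36d_1q$. Let $\mathcal B_z$ be the event that, for $l$ independent copies of $X$, we have $|\Theta|\le R$ at some point.

**Lemma 13.** *If $\mathbb P(A)\ge\delta$, then $\mathbb P(\mathcal B_z)\ge1/50$.*

*Proof.* We work with $l+1$ independent copies $X^0=X,X^1,\dots,X^l$, and then pass to a hyperplane in $\xi$. Let $S$ be the set of $\xi\in S^l$ such that $|\Theta(\xi,\zeta,\lambda)|\le4$ for some $\zeta,\lambda$.

*Step 1: $S$ is usually not too small on $A$.* On $A$, take $\xi=e_0$ and a solution of (6) with $|\theta|\le1/\epsilon$. The entries of $\xi\wedge(\partial_\xi p)^\top\theta$ are $\theta\cdot X^i\zeta$ for $i\ge1$. Their conditional second moments are at most $4\epsilon^{-2}$. Hence $\mathbb P(e_0\in S\mid A)\ge0.9$.

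By rotation invariance, $\mathbb P(e_0\in S,\ \sigma(S)<\delta/10)\le\delta/10$. Therefore
$$\mathbb P\bigl(A,\ \sigma(S)\ge\delta/10\bigr)\ge0.8\,\mathbb P(A).\tag{9}$$

*Step 2: many hyperplanes meet the compact set $\Sigma=\{|\Theta|\le R\}$.* Fix matrices with $\sigma(S)\ge\delta/10$, and let $g$ be uniform on $[-q^{-2},q^{-2}]^{l+1}$. We claim that the hyperplane $(e_0+g)\cdot\xi=0$ meets $\Sigma$ with probability at least $1/2$.

Suppose not. Then a compact set $\mathcal G$ of values of $g$, of probability at least $1/2$, gives hyperplanes that miss $\Sigma$. Since $\mathbb P(|(e_0+g)\cdot\xi|\le t|\xi|)\le q^3t$, the mean of $\log|(e_0+g)\cdot\xi|$ over $\mathcal G$ is at least $\log|\xi|-C\log q$.

This logarithm is continuous on $\mathcal G\times\Sigma$. So for an equidistributed sequence $g_i\in\mathcal G$ and all large $N$,
$$L_N=\prod_{i\le N}(e_0+g_i)\cdot\xi\quad\text{satisfies}\quad|L_N|\ge(|\xi|q^{-C})^N\ \text{ on }\Sigma.\tag{10}$$
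Also $|L_N|\le2^N$ for $\xi\in S^l$.

For each $\xi\in S$, the image of $\Theta(\xi,\cdot,\cdot)$ is algebraic of dimension $q+1$ and degree at most $e^{Cq}$. It is closed because $h/H$ is a coordinate. By Proposition 4, its part in $\{|\Theta|\le5\}$ projects onto a set of measure at least $q^{-Cq}$ in some $q+1$ coordinates $\Theta_I$.

There are at most $q^{Cq}$ choices of $I$. Integrate over $\xi\in S$, and let $\xi'$ be $\xi$ with a suitable coordinate omitted. For one choice of $I$, we find that
$$\mathcal A=\{(\xi',\Theta_I/5):\ \xi\in S^l,\ |\Theta|\le5\}\subset\mathcal K=[-1,1]^l\times\bar{\mathbb D}^{q+1}$$
has measure $|\mathcal A|\ge\delta q^{-Cq}$.

Put $J=l+q+1$. Consider the $M^J$ monomials $u$ in these $J$ coordinates with all exponents below $M$. Let $\mathsf G$ be their Gram matrix for the uniform probability on $\mathcal A$. We bound $\det\mathsf G$ from both sides and let $M\to\infty$.

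Suppose that $P$ is one of these monomials plus a combination of lexicographically smaller ones. Then $\int_{\mathcal K}|P|^{-1/(2M)}\le C^J$. To see this, factor $P$ in the first variable, apply Hölder's inequality to the linear factors, and repeat with the leading coefficient. Jensen's inequality now gives $\|P\|_{L^2(\mathcal A)}\ge(|\mathcal A|C^{-J})^{2M}$. By the Gram–Schmidt procedure,
$$(\det\mathsf G)^{1/M^J}\ge(\delta q^{-Cq})^{4M}.\tag{11}$$

For the upper bound, take $N=lM$. Since $|\xi|\ge1$ on $Q^l$, (10) gives $|u/L_N|\le q^{CN}R^{(q+1)M}$ on $\Sigma$. The map $\Theta$ embeds $\{|\Theta|<R\}$ as a closed submanifold of $B(0,R)$. Apply Proposition 5 to $u/L_N$ with degree
$$M'=\lfloor MJ/(12d_1)\rfloor\ge3qM.$$
On $\{\xi\in S^l,\ |\Theta|\le5\}$, each $u$ is then within
$$\varsigma=K(q^{Cq}R^{-q})^M$$
of $L_N$ times a polynomial of degree at most $M'$ in $\Theta$. Here $K$ does not depend on $M$.

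Clearing denominators and using the two quadric equations, we see that these approximants span a space of dimension at most $4\binom{d_1M'+J}{J}$. This is below $M^J/2$ for large $M$. Pull the approximants back to $\mathcal A$ by a semialgebraic section. It follows that at least half of the eigenvalues of $\mathsf G$ are at most $M^J\varsigma^2$, while all are at most $M^J$. So the left side of (11) is at most $M^J\varsigma$.

Taking $M$-th roots and letting $M\to\infty$ gives $R^q\le q^{Cq}\delta^{-4}$, that is, $e^{5q^2}\le q^{Cq}e^{4q^2}$. This is false for large $q$, and the claim follows.

*Step 3: removing the conditioning on $A$.* For fixed $g$, choose a real orthonormal basis $u^1,\dots,u^l$ of the hyperplane with $u^2,\dots,u^l\perp e_0$. Then $\rho=u^1\cdot e_0$ satisfies $|\rho|\le1/q$.

The matrices $\tilde X^j=\sum_iu^j_iX^i$ are independent copies of $X$, and only $\tilde X^1$ is correlated with $X^0$. Restriction to the hyperplane does not increase $|\Theta|$. So if the hyperplane meets $\Sigma$, then $\mathcal B_z$ holds for $\tilde X=(\tilde X^j)$.

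By (9), Step 2, the Cauchy–Schwarz inequality and Proposition 3,
$$0.4\,\mathbb P(A)\le\sup_g\mathbb P(A,\ \tilde X\in\mathcal B_z)\le\mathbb P(A)\,\delta^{-1/q^2}\,\mathbb P(\mathcal B_z)^{1/2}.$$
Since $\delta^{-1/q^2}=e$, the lemma is proved. ∎

**Lemma 14.** *For any $l$ matrices, the set of real $z$ for which $\mathcal B_z$ holds has measure at most $e^{Cq}\eta$.*

*Proof.* Let $\Theta^*$ be $\Theta$ without the component $f$. It does not depend on $z$. The set $\{|\Theta^*|\le R\}$ is a union of at most $Cq^3$ pieces on which $2^j\le|H|\le2^{j+1}$.

On one piece, add the coordinate $w=2^{-j}H$ and three slack variables for the inequalities. After clearing denominators and summing squares, the piece becomes the projection of the zero set of one real polynomial of degree at most $C$. This zero set lies in a ball of radius $CR$ in dimension at most $Cq$. By Proposition 6, it has at most $e^{Cq}$ components, each of geodesic diameter at most $e^{Cq}$.

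Along a path in it, $d(F/H)=\eta(\theta\cdot dp+\lambda\,dw/w)$. By (3),
$$|d(F/H)|\le\eta R^2\epsilon^{-2}(|d\xi|+|d\zeta|+|dw|).$$
Thus the values of $F/H$ on $\{|\Theta^*|\le R\}$ lie in $e^{Cq}$ discs of radius $e^{Cq}\eta$. If $\mathcal B_z$ holds, then $z$ is within $R\eta$ of one of these values. ∎

*Proof of Proposition 8.* Suppose that the original ratio has $|W_r(z,\eta)|>5\delta$. The regularization and Lemmas 11 and 12 give $\mathbb P(A)\ge\delta$. By Lemma 13, $\mathbb P(\mathcal B_z)\ge1/50$. Fubini's theorem and Lemma 14 bound the measure of such $z$ by $50e^{Cq}\eta$. ∎

## 5. Total variation lower bounds of ratios

Let $m$ be large and odd, and put $\tau=C_2^m$ with $C_2$ large. All Gaussian variables below are standard and independent. Set
$$S=\sum_{j=1}^mc_j(X_j^3-3X_j),\qquad c_j=2^j\tau.$$
For $\omega\in\{\pm1\}^m$, put $x_\omega=2\sum_j\omega_jc_j$. These $2^m$ critical values of $S$ are $\tau$-separated.

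We add to $S$ two variables whose low moments agree. Let $\mathsf T_m$ be the Chebyshev polynomial, and let $b_j^\pm\in(0,1)$ be the roots of $\mathsf T_m(2b-1)=\pm1/2$. Let $L_j$ be independent variables of the form $Y_1Y_2+Y_3Y_4$, with characteristic function $(1+t^2)^{-1}$. Define
$$r_\pm=S+\sum_j\sqrt{b_j^\pm}\,L_j\in\mathcal P_3.$$

The two polynomials $\Pi_\pm(t)=\prod_j(1+b_j^\pm t^2)$ differ only in the coefficient of $t^{2m}$, by $2^{1-2m}$. So $1/\Pi_+-1/\Pi_-$ equals, up to sign,
$$v(t)=\frac{2^{1-2m}t^{2m}}{\Pi_+(t)\Pi_-(t)}.$$
For $t>0$ we have $0\le v\le\min(1,t^{2m})$ and $|v'|\le6mv/t$. On $[1/2,1]$ we have $v\ge C^{-m}$.

**Lemma 15.** *Let $w(t)$ be either $v(t)/(\pi t)$ or $e^{-t}v(t)$, and put*
$$D(x)=\int_0^\infty\sin(tx)\,w(t)\,\mathbb E e^{itS}\,dt.$$
*There is $a\ge e^{-Cm^2}$ such that, for all $\omega$,*
$$\sup|D|\le2a,\qquad|D(x_\omega)|\ge0.6a,\qquad|D(x_\omega+\tau/2)|\le0.1a.$$

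*Proof.* Stationary phase at $\pm1$ gives a constant $c_0>0$ such that, for all $t>0$,
$$\mathbb Ee^{it(X_1^3-3X_1)}=c_0t^{-1/2}\bigl[\cos(2t-\pi/4)+O(\min(1,1/t))\bigr].$$
Put $u=t^{-m/2}w$ and $J=\int_0^\infty u$. Then $J\ge C^{-m}$, $\int u/t\le C$ and $\int|u'|\le Cm$. Multiplying out the cosines, we get
$$D(x)=a_0\Bigl[\sum_\omega\int_0^\infty u(t)\sin\bigl(t(x-x_\omega)+\phi_\omega\bigr)dt+O(C^m/\tau)\Bigr],$$
where $a_0=\prod_jc_0/(2\sqrt{c_j})$ and $\phi_\omega=\frac\pi4\sum_j\omega_j$.

Each integral has modulus at most $\min(J,Cm/|x-x_\omega|)$. At $x=x_\omega$ its modulus is $J/\sqrt2$, because $m$ is odd. For large $C_2$, the error term and the terms with $|x-x_\omega|\ge\tau/2$ together contribute at most $0.1J$. The lemma follows with $a=a_0J$. ∎

*Proof of formula (2).* Take $w=v/(\pi t)$. Then $\pm D$ is the difference of the distribution functions of the symmetric variables $r_+$ and $r_-$. By Lemma 15, $0.6a\le d_K\le2a$, and $D$ changes by at least $a/2$ on each of $2^m$ disjoint intervals. Hence
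$$d_{TV}\ge2^{m-3}d_K,\qquad e^{-Cm^2}\le d_K\le2^{3-m}.$$
This gives (2).

For the normal target, take $w=e^{-t}v$ and
$$\psi(x)=\frac{x}{1+x^2}=\int_0^\infty e^{-t}\sin(tx)\,dt.$$
Put $B=2^{m+3}\tau$ and $s=a/(mB)$. With $Z$ an independent standard normal variable, define
$$g(z)=\psi(Bz-r_+)-\psi(Bz-r_-),\qquad r=Z+sg(Z).$$
Then $r\in\mathcal R_{13}$, with a positive denominator. Moreover $|g|\le1$, $|g'|\le2B$ and $\mathbb Eg(z)=\pm D(Bz)$.

The event $\{r\le z\}$ lies between the two events $\{Z\le z-sg(z)\pm2s^2B\}$. Writing $\Phi$ for the normal distribution function, we obtain, uniformly in $z$,
$$\mathbb P(r\le z)-\Phi(z)=\mp s\,\Phi'(z)D(Bz)+O(sa/m).$$

The points $x_\omega/B$ and $(x_\omega+\tau/2)/B$ lie in $[-1,1]$, where $0.24\le\Phi'\le0.4$. For large $m$, Lemma 15 gives $sa/10\le d_K(r,Z)\le sa$. It also shows that the left side above changes by at least $sa/20$ on each of $2^m$ disjoint intervals. So $d_{TV}(r,Z)\ge2^md_K(r,Z)/40$, while $d_K(r,Z)\ge e^{-Cm^2}$. This gives (2) again. ∎
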